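# ON THE GROWTH OF THE JACOBIAN ERROR OF RANK-ONE MULTISECANT METHODS IN NATURAL MATRIX NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear system, the quasi-Newton inverse least squares method (QN-ILS) keeps all secant equations, changes its approximate inverse Jacobian by rank one per step, and never increases the error of that matrix in the spectral norm. We determine how much of the last property survives in other natural norms, for all methods that have the first two properties and use the same starting matrix and Krylov data. The best growth factor after $s$ steps that is valid for all norms and dimensions is exactly $s+1$. For every norm a variant of QN-ILS stays within this factor. In the maximum norm and in high dimension no method does better, even if it is randomized and the system matrix is a multiple of a permutation matrix. For deterministic methods, the residual after a full step also loses a factor of order $s$ relative to the minimal residual. Finally, for deterministic methods and $N\le\sqrt n$ steps in dimension $n\ge2$, the best growth factor in the maximum norm and in the sum norm is of order $\min\{N,\sqrt{N\ln n}\}$.

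**Key words.** quasi-Newton method, secant method, rank-one update, generalized minimal residual method, natural matrix norm, projection, lower bound

**AMS subject classifications.** 65F10, 65F35, 90C53, 46B07

## 1. Introduction.

Our starting point is the linear system

$$K(p)=A_Kp-b=0, \tag{1.1}$$

with $A_K\in\mathbb R^{n\times n}$ nonsingular. The matrix is accessible only through its action on vectors, and arithmetic is exact. We write $A_H=A_K+I$ and $r_s=K(p_s)$, fix an initial value $p_o$, and study quasi-Newton iterations

$$p_{s+1}=p_s-\theta_s\hat M'_sr_s,\qquad \hat M'_o=-I. \tag{1.2}$$

Here $\theta_s$ is a step-length and $\hat M'_s$ approximates $A_K^{-1}$. We call $E_s=\hat M'_s-A_K^{-1}$ the *Jacobian error*.

Haelterman, Degroote, Van Heule, and Vierendeels [8] establish three properties of the quasi-Newton inverse least squares method (QN-ILS) [6]: it satisfies all previous secant equations, its updates have rank one, and $\|E_{s+1}\|\le\|E_s\|$. The last property is stated for natural matrix norms. Its proof, however, uses the fact that an orthogonal projection does not lengthen a vector, and so it applies to the spectral norm. In the maximum norm, which governs componentwise accuracy, the property fails (section 6.1).

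We ask whether some other rank-one method that keeps all secant equations can restore it and, if not, how much must be lost. We prove the following for the class of methods made precise in Definition 3.1.

1. For every norm there is a method with $\|E_s\|\le(s+1)\|E_o\|$ for all systems and all $s$ (Theorem 4.1). In the maximum norm no method, deterministic or randomized, has a factor smaller than $s+1$ in all dimensions (Theorem 5.2).
2. Let $\mu_s$ be the smallest residual norm over the $s$th Krylov search space. In the Euclidean norm, where $\mu_s$ is attained by the generalized minimal residual method (GMRes), a full QN-ILS step gives $\|r_{s+1}\|\le\|A_H\|\mu_s$. In the maximum norm and in high dimension, every deterministic method needs an additional factor of at least $\lceil s/2\rceil$ for $s\ge3$ (Theorem 5.3). The factor $s+1$ always suffices.
3. In dimension $n\ge2$, the best factor that a deterministic method can guarantee over $N\le\sqrt n$ steps is of order $\min\{N,\sqrt{N\ln n}\}$, both in the maximum norm and in the sum norm (Theorem 5.4).

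Rank-one updates that keep all secant equations go back to Barnes [3] and to Gay and Schnabel [7]. Control of the Jacobian error is the basis of the classical convergence theory [5]. The Euclidean relation with GMRes, including the possibility of breakdown, is described in [19, 21], where the method appears as Anderson acceleration.

Our question reduces to one about commuting projections onto subspaces that are revealed one dimension at a time. For a single $s$-dimensional subspace, Kadec and Snobar [9] obtain a projection of norm at most $\sqrt s$; see [11] for a recent version in the maximum norm. Projection constants therefore cannot give a lower bound of order $s$. The closest step-by-step constructions that we know of are empirical interpolation and its generalization [4, 14, 15], whose worst-case norms grow like $2^s$. Our results show that the optimal worst-case norm of such a step-by-step projection is exactly $s$ when arbitrary functionals are allowed.

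The remaining sections are arranged as follows. Section 2 collects definitions and known theorems. Section 3 defines the class of methods and links it to projections. In section 4 we construct variants of QN-ILS for other norms, and in section 5 we prove the lower bounds. Section 6 contains two examples.

## 2. Introductory definitions and theorems.

A natural matrix norm is one induced by a vector norm, and we use the same symbol for both. The standard scalar product is $\langle\cdot,\cdot\rangle$, the dual norm is $\|\cdot\|_*$, and $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ denote range and null space. We write $x(t)$ for the $t$th entry of $x$ and $e_t$ for the $t$th coordinate vector. For an index set $S$ we put $\|x\|_S=\sum_{t\in S}|x(t)|$.

**DEFINITION 2.1.** *Let $\{0\}=\mathcal V_o\subset\mathcal V_1\subset\cdots$ be subspaces of $\mathbb R^n$ with $\dim\mathcal V_s=s$. A chain on these subspaces is a sequence of projection matrices $P_o,P_1,\dots$ with*

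$$\mathcal R(P_s)=\mathcal V_s,\qquad \mathcal N(P_s)\subset\mathcal N(P_{s-1}).$$

*We write $Q_s=I-P_s$ and $\mathcal F_s=\mathcal R(P_s^T)=\mathcal N(P_s)^\perp$.*

For $j\le s$ a chain has the following properties.

- $P_sP_j=P_jP_s=P_j$.
- $P_s-P_j$ is a projection of rank $s-j$ onto $Q_j\mathcal V_s=\mathcal V_s\cap\mathcal N(P_j)$.
- $\mathcal F_j\subset\mathcal F_s$, $\dim\mathcal F_s=s$, and $\mathcal F_s\cap\mathcal V_s^\perp=\{0\}$.
- Since $P_s^T$ projects onto $\mathcal F_s$ parallel to $\mathcal V_s^\perp$,

$$f\in\mathcal F_s,\quad \varphi-f\perp\mathcal V_s\quad\Longrightarrow\quad Q_s^T\varphi=\varphi-f. \tag{2.1}$$

We need three classical results. The third serves only for comparison.

**THEOREM 2.2** (Auerbach; see [22]). *Every finite-dimensional normed space has a basis of unit vectors $b_i$ such that $|c_i|\le\|\sum_lc_lb_l\|$ for all coefficients $c_l$ and all $i$.*

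**THEOREM 2.3** (Kashin [10]). *There is an absolute constant $\kappa>0$ such that, for every even $D$, some subspace $\mathcal Z\subset\mathbb R^D$ of dimension $D/2$ satisfies $\|a\|_1\ge\kappa\sqrt D\,\|a\|_2$ for all $a\in\mathcal Z$.*

**THEOREM 2.4** (Kadec–Snobar, in factorized form; see [18, Chapter 1]). *Let $\mathcal V$ be an $N$-dimensional subspace of $(\mathbb R^n,\|\cdot\|)$. There are a linear map $T$ from $\mathbb R^n$ to a Euclidean space and a linear map $S$ from that space to $\mathcal V$ such that $STv=v$ on $\mathcal V$ and $\|S\|\|T\|\le\sqrt N$.*

## 3. Rank-one multisecant updates.

From now on

$$\mathcal K_s=\operatorname{span}\{r_o,A_Kr_o,\dots,A_K^{s-1}r_o\},\qquad \mathcal V_s=A_K\mathcal K_s,$$

and we consider only those $s$ for which $\dim\mathcal K_s=s$. The minimal residual norm is

$$\mu_s=\min_{p\in p_o+\mathcal K_s}\|K(p)\|=\min_{v\in\mathcal V_s}\|r_o-v\|.$$

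**DEFINITION 3.1.** *A rank-one multisecant update, or update for short, is a rule that computes $\hat M'_s$ from the vectors $r_o,A_Kr_o,\dots,A_K^sr_o$ in such a way that*

$$\hat M'_o=-I,\qquad \hat M'_sA_Kz=z\quad(z\in\mathcal K_s),\qquad \operatorname{rank}(\hat M'_s-\hat M'_{s-1})\le1. \tag{3.1}$$

We call these vectors the *data at step $s$*. The rule may depend on $n$, on the norm, and on the planned number of steps, and its cost is not restricted. An update is deterministic unless we call it *randomized*, in which case the rule is drawn at random independently of the system.

The next lemma shows that the definition covers the usual iterations. Put $\delta p_s=p_{s+1}-p_s$ and $\delta K_s=r_{s+1}-r_s$.

**LEMMA 3.2.** *Consider* (1.2) *with*

$$\hat M'_{s+1}=\hat M'_s+(\delta p_s-\hat M'_s\delta K_s)v_s^T,\qquad \langle v_s,\delta K_s\rangle=1,\quad \langle v_s,\delta K_j\rangle=0\ \ (j<s), \tag{3.2}$$

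*where $\theta_s$ and $v_s$ are computed from the iterates and residuals so far and from $A_K\hat M'_sr_s$. For as long as $v_s$ exists, these matrices agree with those of an update.*

*Proof.* We show by induction that $r_s\in\mathcal K_{s+1}$, that $\mathcal R(\hat M'_s+I)\subset\mathcal K_{s+1}$, and that $p_s,r_s,\hat M'_s$ are determined by the data at step $s$. This holds for $s=0$.

If it holds for $s$, then $\hat M'_sr_s\in\mathcal K_{s+1}$. Thus $A_K\hat M'_sr_s$ lies in $\mathcal K_{s+2}$ and is determined by the data at step $s+1$. The claim for $s+1$ now follows from (1.2) and (3.2).

The conditions on the $v_j$ make $\delta K_o,\dots,\delta K_s$ linearly independent. Hence $\delta p_o,\dots,\delta p_s$ is a basis of $\mathcal K_{s+1}$, and (3.1) holds. After a breakdown we continue (3.2) with $\delta p_s=A_K^sr_o$, $\delta K_s=A_K\delta p_s$, and any fixed admissible choice of $v_s$. □

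Our lower bounds therefore apply to every iteration (3.2), with any line search, unless it breaks down first.

Conversely, every update can be run with one matrix-vector product per step. One applies $A_K$ to $\hat M'_sr_s$ or, should this vector lie in $\mathcal K_s$, to any vector of $\mathcal K_{s+1}\setminus\mathcal K_s$. We do not require $\hat M'_s$ to be nonsingular.

**THEOREM 3.3.** *If a rule computes a chain on the spaces $\mathcal V_s$, using only the data at step $s$ for $P_s$, then*

$$\hat M'_s=(I+A_K^{-1})P_s-I \tag{3.3}$$

*is an update. Conversely, on systems with $A_H$ nonsingular, every update has the form* (3.3) *for a chain in which $P_s$ is determined by the data at step $s$.*

*Proof.* The data determine $A_K^{-1}$ on $\mathcal V_s$, so (3.3) can be formed. The properties of a chain give (3.1).

For the converse, $I+A_K^{-1}=A_K^{-1}A_H$ is nonsingular, so (3.3) defines a matrix $P_s$. By (3.1) this matrix has rank at most $s$ and is the identity on $\mathcal V_s$. It is therefore the projection onto $\mathcal V_s$ parallel to $\mathcal N(\hat M'_s+I)$, and both spaces are determined by the data.

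The space $\mathcal N(P_{s-1})\cap\mathcal N(P_s-P_{s-1})$ has dimension at least $n-s$ and is contained in $\mathcal N(P_s)$. It thus equals $\mathcal N(P_s)$, which gives $\mathcal N(P_s)\subset\mathcal N(P_{s-1})$. □

QN-ILS corresponds to the chain of orthogonal projections [8, section 4.2].

*Consequence.* Since $E_o=-(I+A_K^{-1})$, (3.3) is equivalent to $E_s=E_oQ_s$. Hence

$$\|E_s\|\le\|Q_s\|\,\|E_o\|,\qquad \|E_s\|\ge\frac{\|Q_s\|}{\operatorname{cond}(E_o)}\,\|E_o\|, \tag{3.4}$$

where the second inequality requires $A_H$ to be nonsingular and $\operatorname{cond}(E_o)=\|E_o\|\|E_o^{-1}\|$.

Moreover, $I-A_K\hat M'_s=A_HQ_s$. A full step ($\theta_s=1$) from any point of $p_o+\mathcal K_s$ therefore yields the residual

$$\hat r_{s+1}=A_HQ_sr_o,\qquad\text{and}\qquad \|\hat r_{s+1}\|\le\|Q_s\|\,\|A_H\|\,\mu_s. \tag{3.5}$$

*Remark.* Both restrictions in Definition 3.1 are needed for linear growth.

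Without the rank condition, take for $\hat M'_s$ a matrix nearest to $-I$ among those satisfying the secant equations. As $A_K^{-1}$ is a candidate, $\|E_s\|\le2\|E_o\|$.

If instead $\mathcal V_N$ is known in advance, take $S,T$ from Theorem 2.4 and let $O_s$ be the orthogonal projection onto $T\mathcal V_s$. Then $P_s=SO_sT$ is a chain, and $\|E_s\|\le(1+\sqrt N)\|E_o\|$ for $s\le N$.

The following lemma lets us prescribe the spaces $\mathcal V_s$.

**LEMMA 3.4.** *Let $z_o,\dots,z_N$ be orthonormal, let $U$ be an orthogonal matrix with $Uz_j=z_{j+1}$ for $j<N$, and let $\rho>\sqrt n$. Take $A_K=\rho U$ and $r_o=z_o$. Then $A_H$ is nonsingular. For $s\le N$ the data at step $s$ are $\rho^jz_j$ $(j\le s)$, and $\mathcal V_s=\operatorname{span}\{z_1,\dots,z_s\}$. For $\nu\in\{1,\infty\}$, every update satisfies*

$$\|E_s\|_\nu\ge\frac{\rho-\sqrt n}{\rho+\sqrt n}\,\|Q_s\|_\nu\|E_o\|_\nu.$$

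*Proof.* We have $\|A_K^{-1}\|_\nu\le\sqrt n/\rho<1$. Thus $E_o$ and $A_H$ are nonsingular, and the bound follows from (3.4). The other statements hold by construction. □

## 4. Variants of QN-ILS for other norms.

### 4.1. An arbitrary norm.

Let

$$J(x)=\{h:\ \langle h,x\rangle=\|x\|^2=\|h\|_*^2\},$$

which is the subdifferential of $\frac12\|x\|^2$. We replace orthogonality of unit vectors by the relation $\langle h_i,x_j\rangle+\langle h_j,x_i\rangle=0$, where $h_i\in J(x_i)$. For smooth norms this is orthogonality with respect to the angle of Miličić [16].

Below, $X_s=[x_1|\dots|x_s]$ and $H_s=[h_1|\dots|h_s]$.

**ALGORITHM 4.1.** *Variant of QN-ILS for a norm $\|\cdot\|$.* For $s=1,2,\dots$:

1. Find $x\in A_K^sr_o+\mathcal V_{s-1}$ and $h\in J(x)$ such that
$$H_{s-1}^Tx+X_{s-1}^Th=0. \tag{4.1}$$
2. Set $x_s=x/\|x\|$ and $h_s=h/\|x\|$.
3. Set $P_s=X_s(H_s^TX_s)^{-1}H_s^T$ and define $\hat M'_s$ by (3.3).

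In the Euclidean norm $J(x)=\{x\}$. Then (4.1) is the Gram–Schmidt condition, and we recover QN-ILS.

**THEOREM 4.1.** *For every norm, Algorithm* 4.1 *can be carried out and defines an update with $\|P_s\|\le s$. Consequently*

$$\|E_s\|\le(s+1)\|E_o\|,\qquad \|\hat r_{s+1}\|\le(s+1)\|A_H\|\,\mu_s.$$

*Proof.* We show by induction that (4.1) is solvable and that $G_s=H_s^TX_s$ satisfies

$$G_s+G_s^T=2I. \tag{4.2}$$

For $s=1$, condition (4.1) is empty and $G_1=1$.

For $s>1$ put $z=A_K^sr_o$, $G=G_{s-1}$, and $\psi(c)=\frac12\|z+X_{s-1}c\|^2$. The chain rule [20, Theorem 23.9] gives $\partial\psi(c)=X_{s-1}^TJ(z+X_{s-1}c)$. Solving (4.1) thus amounts to finding $c$ with

$$-(Gc+H_{s-1}^Tz)\in\partial\psi(c). \tag{4.3}$$

We use the contraction argument of Lions and Stampacchia [13]. Let $\tau=\|G\|_2^{-2}\in(0,1]$. By the induction hypothesis,

$$\|(I-\tau G)c\|_2^2=(1-2\tau)\|c\|_2^2+\tau^2\|Gc\|_2^2\le(1-\tau)\|c\|_2^2.$$

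The proximal map $(I+\tau\partial\psi)^{-1}$ is everywhere defined and nonexpansive in the Euclidean norm [20, section 31]. Therefore

$$c\mapsto(I+\tau\partial\psi)^{-1}\big(c-\tau Gc-\tau H_{s-1}^Tz\big)$$

is a contraction, and its fixed point solves (4.3).

The resulting $x$ lies outside $\mathcal V_{s-1}$, so $x_1,\dots,x_s$ is a basis of $\mathcal V_s$. Equation (4.2) follows from (4.1) and $\langle h_s,x_s\rangle=1$.

By (4.2), $\langle G_sc,c\rangle=\|c\|_2^2$, so $G_s$ is nonsingular and $\|G_s^{-1}\|_2\le1$. Hence $P_s$ projects onto $\mathcal V_s$ parallel to $\mathcal N(H_s^T)$, and these projections form a chain. Finally, as $\|x_j\|=\|h_j\|_*=1$,

$$\|P_sy\|\le\|G_s^{-1}H_s^Ty\|_1\le\sqrt s\,\|H_s^Ty\|_2\le s\|y\|.$$

The two bounds follow from (3.4) and (3.5). □

### 4.2. The maximum norm and the sum norm.

For these two norms we can do better when $s$ is large compared with $\ln n$. We use weighted least squares, in the spirit of Lewis [12], with weights that grow exponentially, as in online load balancing [1].

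Start from $w_o(t)=1/n$. At step $s$ we will select a vector $u_s$ and new weights such that

$$w_s(t)=w_{s-1}(t)\exp\big(u_s(t)^2\big),\qquad \sum_tw_s(t)u_s(t)^2=1. \tag{4.4}$$

Since $1-\exp(-u^2)\le u^2$, the total weight increases by at most one per step. Also $\sum_{j\le s}u_j(t)^2=\ln(nw_s(t))$. It follows that

$$\sum_tw_s(t)\le s+1,\qquad \max_t\sum_{j=1}^su_j(t)^2\le\ln\big(n(s+1)\big). \tag{4.5}$$

**THEOREM 4.2.** *For each $\nu\in\{1,\infty\}$ there is an update of the form* (3.3) *with*

$$\|P_s\|_\nu\le\sqrt{(s+1)\ln\big(n(s+1)\big)}$$

*for all systems and all $s$.*

*Proof.* Write $U_s=[u_1|\dots|u_s]$.

*The maximum norm.* For $\tau\ge0$, let $u^\tau$ minimize $\sum_tw_{s-1}(t)\exp(u(t)^2)$ over $\tau A_K^sr_o+\mathcal V_{s-1}$. The objective is coercive and has a positive definite Hessian, so $u^\tau$ is unique and depends continuously on $\tau$. It vanishes for $\tau=0$, and its norm tends to infinity with $\tau$. We can therefore choose $\tau>0$ such that $u_s=u^\tau$ satisfies (4.4).

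Put $(x,y)_s=\sum_tw_s(t)x(t)y(t)$, with associated norm $|\cdot|_s$. Then $|u_s|_s=1$, and the optimality condition reads $(u_s,v)_s=0$ for $v\in\mathcal V_{s-1}$. Define $C_s:\mathbb R^n\to\mathbb R^s$ recursively by

$$C_sy=\begin{bmatrix}C_{s-1}\big(y-(u_s,y)_su_s\big)\\ (u_s,y)_s\end{bmatrix},$$

the upper block being absent for $s=1$. By induction $C_sU_s=I$ and $\mathcal N(C_s)\subset\mathcal N(C_{s-1})$. Thus $P_s=U_sC_s$ is a chain.

As $|\cdot|_{s-1}\le|\cdot|_s$, induction also gives

$$\|C_sy\|_2^2\le|y-(u_s,y)_su_s|_s^2+(u_s,y)_s^2=|y|_s^2.$$

By (4.5), $|y|_s^2\le(s+1)\|y\|_\infty^2$ and $\|U_sc\|_\infty^2\le\ln(n(s+1))\|c\|_2^2$. This proves the bound.

*The sum norm.* This time put $(x,y)_s=\sum_tx(t)y(t)/w_s(t)$, so that $|\cdot|_s\le|\cdot|_{s-1}$. We maintain the inequality

$$|v|_s\le\|U_s^Tv\|_2\qquad(v\in\mathcal V_s). \tag{4.6}$$

Choose a nonzero $z\in\mathcal V_s$ with $U_{s-1}^Tz=0$. By (4.6) for $s-1$, we have $z\notin\mathcal V_{s-1}$. Define $u_s$ entrywise by

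$$w_{s-1}(t)\,u_s(t)\exp\big(u_s(t)^2\big)=\tau z(t).$$

The function $u\mapsto u\exp(u^2)$ is an odd increasing bijection of $\mathbb R$, so some $\tau>0$ gives (4.4). With $x=\tau z$ we have $|x|_s=1$ and $\langle u_s,v\rangle=(x,v)_s$.

Write $v\in\mathcal V_s$ as $v'+\alpha x$ with $v'\in\mathcal V_{s-1}$. Then

$$\|U_{s-1}^Tv\|_2^2=\|U_{s-1}^Tv'\|_2^2\ge|v'|_{s-1}^2\ge|v-\alpha x|_s^2\ge|v|_s^2-(x,v)_s^2,$$

which is (4.6).

By (4.6), the projection $P_s$ onto $\mathcal V_s$ parallel to $\mathcal N(U_s^T)$ exists, and these projections form a chain. Using the Cauchy–Schwarz inequality, (4.6), and (4.5), we obtain

$$\|P_sy\|_1\le\sqrt{s+1}\,|P_sy|_s\le\sqrt{s+1}\,\|U_s^Ty\|_2\le\sqrt{(s+1)\ln\big(n(s+1)\big)}\,\|y\|_1.\qquad\square$$

## 5. Lower bounds.

### 5.1. Construction of the systems.

An update has to fix the space $\mathcal F_j$ before it sees the later Krylov vectors. We give each Krylov vector a small random support, on which the earlier spaces $\mathcal F_j$ have almost no mass. Every step then has to add mass on new indices, and these contributions add up.

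Fix integers $N\ge1$ and $q\ge3$, and let $n=q^{N+2}$. By means of a uniformly random bijection, label the indices $t=1,\dots,n$ with the words

$$\big(\omega_o(t),\dots,\omega_N(t),\omega_*(t)\big)\in\{1,\dots,q\}^{N+2}.$$

For $j=0,\dots,N$ define

$$x_j(t)=\begin{cases}1&\text{if }\omega_j(t)=1,\\-1&\text{if }\omega_j(t)=2,\\0&\text{otherwise.}\end{cases}$$

A cyclic shift of the first $N+1$ letters defines a permutation matrix $\Pi$ with

$$\Pi x_j=x_{j+1}\quad(j<N),\qquad \Pi x_N=x_o.$$

We choose $b$ such that $r_o=x_o$.

The last letter divides the indices into $q$ sets, which we call *slices*. Every pattern of values of $x_o,\dots,x_N$ occurs in every slice $S$, so that

$$\max_{t\in S}\Big|\sum_{j=0}^Nc_jx_j(t)\Big|=\sum_{j=0}^N|c_j|. \tag{5.1}$$

In particular, $x_o,\dots,x_N$ are linearly independent.

**LEMMA 5.1.** *Let $0<\varepsilon<1$, and let $q$ be sufficiently large in terms of $N$ and $\varepsilon$. Let $A_K=\alpha I+\beta\Pi$, where $\alpha$ and $\beta\ne0$ are fixed numbers such that $A_K$ and $A_H$ are nonsingular. For every update, the following hold with probability at least $1-\varepsilon$.*

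(a) *If $\alpha=0$, then $\|Q_N\|_\infty\ge N+1-\varepsilon$.*

(b) *If $N\ge2$, then there is a vector $\varphi$ with*

$$\|\varphi\|_1=1,\qquad\langle\varphi,Q_Nx_o\rangle=0,\qquad\|Q_N^T\varphi\|_1\ge\lfloor N/2\rfloor+1-\varepsilon.$$

*Proof.* Put $\delta=q^{-1/2}$ and assume $N^3\delta\le\varepsilon$. Let $T_j$ be the union of the supports of $x_{j+1},\dots,x_N$, so that $T_o\supset\dots\supset T_N=\emptyset$.

*Step 1.* We show that, with probability at least $1-\varepsilon$,

$$\|f\|_{T_j}\le\delta\|f\|_1\qquad(f\in\mathcal F_j,\ 1\le j\le N). \tag{5.2}$$

Fix $j$ and condition on the letters $\omega_o(t),\dots,\omega_j(t)$ of all indices $t$. This fixes the data at step $j$ and, by Theorem 3.3, the space $\mathcal F_j$. Each later letter of a given index is still uniformly distributed. A given index thus belongs to $T_j$ with probability at most $2(N-j)/q$.

Let $b_1,\dots,b_j$ be a basis of $(\mathcal F_j,\|\cdot\|_1)$ as in Theorem 2.2. Then

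$$\|f\|_{T_j}\le\|f\|_1\sum_{i=1}^j\|b_i\|_{T_j}\qquad(f\in\mathcal F_j).$$

The sum has conditional expectation at most $2j(N-j)/q\le N^2\delta^2$. By Markov's inequality it exceeds $\delta$ with probability at most $N^2\delta$. A union bound over $j$ proves the claim. From here on we assume (5.2).

*Step 2.* In case (a) put $k=1$ and $\mathcal G=\mathcal F_N$. In case (b) put $k=2$ and $\mathcal G=\{f\in\mathcal F_N:\langle f,x_o\rangle=0\}$. Let $L=\lfloor N/k\rfloor$ and

$$|f|=\max_{1\le l\le N}|\langle f,x_l\rangle|.$$

We have $\mathcal V_N=\operatorname{span}\{x_1,\dots,x_N\}$ in case (a), and $\mathcal V_N\subset\operatorname{span}\{x_o,\dots,x_N\}$ in case (b). In either case, $f\in\mathcal G$ and $|f|=0$ imply $f\in\mathcal F_N\cap\mathcal V_N^\perp=\{0\}$. So $|\cdot|$ is a norm on $\mathcal G$.

We claim that some $f\in\mathcal G$ satisfies

$$|f|=1,\qquad\|f\|_1\ge L\,\frac{1-N\delta}{1+N^2\delta}. \tag{5.3}$$

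We may assume that $\|f\|_1\le N|f|$ throughout $\mathcal G$, since otherwise (5.3) is immediate.

For $i=1,\dots,L$, the space $\mathcal G\cap\mathcal F_{ik}$ has dimension at least $(i-1)k+1$. It therefore contains a vector $f_i$ with

$$|f_i|=1,\qquad\langle f_i,x_l\rangle=0\quad(1\le l\le(i-1)k).$$

By (5.2), $\|f_i\|_{T_{ik}}\le N\delta<1$. Hence $|\langle f_i,x_l\rangle|\le N\delta$ for $l>ik$, and the maximum defining $|f_i|$ is attained at some $l$ with $(i-1)k<l\le ik$. This gives $\|f_i\|_{T_{(i-1)k}}\ge1$, and so

$$\|f_i\|_{T_{(i-1)k}\setminus T_{ik}}\ge1-N\delta.$$

These $L$ index sets are disjoint. For each $t$, the average of $|\sum_i\pm f_i(t)|$ over all signs is at least $\max_i|f_i(t)|$. Some choice of signs thus gives

$$\Big\|\sum_i\pm f_i\Big\|_1\ge L(1-N\delta).$$

On the other hand, for each $l\ge1$ at most one of the numbers $|\langle f_i,x_l\rangle|$ exceeds $N\delta$. Hence $|\sum_i\pm f_i|\le1+N^2\delta$, and (5.3) follows by normalization.

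*Step 3.* Take $f$ as in (5.3), and a slice $S$ with $\|f\|_S\le\|f\|_1/q$. By (5.1) and the Hahn–Banach theorem there is a vector $\varphi$, supported in $S$, with

$$\|\varphi\|_1=1,\qquad\langle\varphi,x_o\rangle=0,\qquad\langle\varphi,x_l\rangle=\langle f,x_l\rangle\quad(1\le l\le N).$$

In both cases $\varphi-f\perp\mathcal V_N$, so $Q_N^T\varphi=\varphi-f$ by (2.1). In case (b) this vector is orthogonal to $x_o$. Estimating separately on $S$ and on its complement, we find

$$\|Q_N^T\varphi\|_1\ge1+\|f\|_1-2\|f\|_S\ge1+\Big(1-\frac2q\Big)L\,\frac{1-N\delta}{1+N^2\delta}.$$

The right-hand side tends to $L+1$ as $q\to\infty$. Since $\|Q_N\|_\infty=\|Q_N^T\|_1$, both statements follow. □

### 5.2. The Jacobian error.

**THEOREM 5.2.** *Let $s\ge1$, $0<\varepsilon<1$, and $\rho>0$ with $\rho\ne1$. Use the construction of section* 5.1 *with $N=s$ and $q$ sufficiently large in terms of $s$ and $\varepsilon$. For every deterministic or randomized update, each of the following holds with probability at least $1-\varepsilon$.*

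(a) *If $A_K=\rho\Pi$, then*

$$\|E_s\|_\infty\ge(s+1-\varepsilon)\,\frac{|\rho-1|}{\rho+1}\,\|E_o\|_\infty.$$

(b) *If $s\ge2$ and $A_H=\rho\Pi$, then*

$$\|E_s\|_\infty\ge\big(\lfloor s/2\rfloor+1-\varepsilon\big)\,\frac{|\rho-1|}{\rho+1}\,\|E_o\|_\infty.$$

*Proof.* In case (a), $E_o=-(I+\rho^{-1}\Pi^{-1})$. In case (b), $E_o^{-1}=-(I-\rho^{-1}\Pi^{-1})$. As $\Pi$ is an isometry, in both cases $A_K$ and $A_H$ are nonsingular and

$$\operatorname{cond}_\infty(E_o)\le\frac{\rho+1}{|\rho-1|}.$$

Now apply (3.4) and Lemma 5.1. For a randomized update, first condition on the rule that was drawn. □

*Consequence.* Letting $\rho\to\infty$ and $\varepsilon\to0$ in (a) shows that the factor $s+1$ for the Jacobian error in Theorem 4.1 cannot be lowered for any $s$. For a randomized update, averaging yields a single system on which the lower bound holds with probability at least $1-\varepsilon$.

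Part (b), with $\rho$ small, shows that linear growth is unavoidable even when the fixed-point map $p\mapsto A_Hp-b$ is an arbitrarily strong contraction.

### 5.3. Comparing the residual with the minimal residual.

A large Jacobian error could be confined to directions that the iteration never uses. The next theorem shows that in the worst case the loss also reaches the iterates.

**THEOREM 5.3.** *Let $s\ge3$ and $0<\varepsilon<1$, and measure $\mu_s$ in the maximum norm. There is a dimension $n$ in which every deterministic update admits a system with $\operatorname{cond}_\infty(A_K)\le1+\varepsilon$ and*

$$\|\hat r_{s+1}\|_\infty\ge\big(\lceil s/2\rceil-\varepsilon\big)\,\|A_H\|_\infty\,\mu_s>0.$$

*Proof.* Put $N=s-1$, so that $\lfloor N/2\rfloor+1=\lceil s/2\rceil$. Choose $\rho>1$ with

$$\frac{\rho-1}{\rho+1}\Big(\lceil s/2\rceil-\frac\varepsilon2\Big)>\lceil s/2\rceil-\varepsilon. \tag{5.4}$$

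Apply Lemma 5.1(b) to the matrix $\rho\Pi$, with $\varepsilon/2$ in place of $\varepsilon$, and fix a labeling for which its conclusion holds. Put

$$\Lambda=\|Q_N^T\varphi\|_1\ge\lceil s/2\rceil-\varepsilon/2,$$

and take $y\in\{-1,1\}^n$ with $\langle\varphi,Q_Ny\rangle=\Lambda$.

For $j\in\{0,N\}$, let $t_j$ be an index at which $x_j$ equals $1$ and all other $x_l$ vanish. For $0<\eta<1-1/\rho$, consider the system with $r_o=x_o$ and

$$A_K=\rho\big(\Pi-\eta\,y\,e_{t_N}^T\big).$$

The matrices $A_K$ and $A_H$ are nonsingular, with

$$\operatorname{cond}_\infty(A_K)\le\frac{1+\eta}{1-\eta},\qquad\operatorname{cond}_\infty(A_H)\le\frac{\rho(1+\eta)+1}{\rho(1-\eta)-1}.$$

The data at step $N$ are the same as for $\rho\Pi$, so $Q_N$ is unchanged. The next space is

$$\mathcal V_s=\mathcal V_N+\operatorname{span}\{x_o-\eta y\},$$

whence $\mu_s\le\eta$.

The range of $P_s-P_N$ is spanned by $Q_N(x_o-\eta y)$. For some $\tau\in\mathbb R$ we therefore have

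$$Q_sx_o=(1-\tau)Q_Nx_o+\tau\eta\,Q_Ny.$$

Let $\gamma=\|Q_sx_o\|_\infty$. The scalar product with $\varphi$ gives $\gamma\ge|\tau|\eta\Lambda$. All vectors of $\mathcal V_N$ vanish at $t_o$, so the entry $t_o$ gives $\gamma\ge1-|\tau|(1+\eta)$. Eliminating $|\tau|$, we obtain

$$\gamma\ge\frac{\eta\Lambda}{1+\eta+\eta\Lambda}.$$

In particular $x_o\notin\mathcal V_s$, so $\mu_s>0$. By (3.5),

$$\frac{\|\hat r_{s+1}\|_\infty}{\|A_H\|_\infty\,\mu_s}\ge\frac{\rho(1-\eta)-1}{\rho(1+\eta)+1}\cdot\frac{\Lambda}{1+\eta+\eta\Lambda}.$$

In view of (5.4), every sufficiently small $\eta$ gives the required system. □

### 5.4. Dependence on the dimension.

The systems of section 5.1 are very large. This is necessary: by Theorem 4.2, linear growth in the maximum norm requires $n$ to be exponential in $s$. We now determine the order of growth in a given dimension. Define

$$\Gamma_\nu(N,n)=\inf\ \sup\ \frac{\|E_s\|_\nu}{\|E_o\|_\nu}.$$

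The infimum is over deterministic updates. The supremum is over systems of order $n$ with $E_o\ne0$ and over steps $0\le s\le N$.

**THEOREM 5.4.** *There are absolute constants $c,C>0$ such that, for $\nu\in\{1,\infty\}$, $n\ge2$, and $1\le N\le\sqrt n$,*

$$c\,\min\{N,\sqrt{N\ln n}\}\le\Gamma_\nu(N,n)\le C\,\min\{N,\sqrt{N\ln n}\}.$$

The proof of the lower bound passes to smaller and smaller index sets. This device is familiar from the theory of orthogonal series [17] and from online assignment [2].

*Proof.* The upper bound follows from (3.4) and Theorems 4.1 and 4.2, because $(N+1)\ln(n(N+1))\le5N\ln n$.

For the lower bound we show that, with $\kappa$ as in Theorem 2.3,

$$\Gamma_\nu(N,n)\ge\frac{\kappa}{12}\,B\sqrt m \tag{5.5}$$

for all positive integers $B,m$ with $Bm\le N$ and $4Bm\cdot4^B<n$.

*Step 1: the setting.* Fix an update. We use Lemma 3.4 with $\rho=3\sqrt n$ and $z_o=e_n$. The projection $P_s$ depends only on $z_o,\dots,z_s$, so the later vectors may be chosen with knowledge of $P_s$. We choose them in $B$ rounds of $m$ vectors each.

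Let $D=4Bm$. After $j$ rounds we will have $D$ disjoint *groups* of $4^{B-j}$ indices each, such that every vector of $\mathcal V_{jm}$ is constant on each group. For $j=0$, take any such groups avoiding the index $n$. Let $\Omega$ denote the union of the current groups.

For a matrix $P$ and index sets $S,T$, write

$$[P;S,T]=\sum_{t\in S}\sum_{t'\in T}|P(t,t')|,$$

and define

$$\Phi_\infty(P,\Omega)=\frac{[P;\Omega,\Omega^c]}{|\Omega|},\qquad\Phi_1(P,\Omega)=\frac{[P;\Omega^c,\Omega]}{|\Omega|}.$$

These are averages of partial row sums and of partial column sums, respectively. Hence $\Phi_\nu(P,\Omega)\le\|P\|_\nu$. We show that each round can increase $\Phi_\nu$ by $\kappa\sqrt m/4$.

*Step 2: the new vectors.* Suppose that $j<B$ rounds are complete, and put $P=P_{jm}$. Divide each group into four equal quarters, and let $\Omega_k$ be the union of the $k$th quarters.

For $a\in\mathbb R^D$, define $y[a]\in\mathbb R^n$ as follows. It equals $a(d)$ on the first two quarters of group $d$, equals $-a(d)$ on the last two, and vanishes outside $\Omega$.

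Take $\mathcal Z\subset\mathbb R^D$ from Theorem 2.3. For $i=1,\dots,m$ in turn, consider the subspace

$$\{a\in\mathcal Z:\ Py[a]=0,\ \ a\perp a_1,\dots,a_{i-1}\}.$$

Its dimension is at least $2Bm-jm-m\ge D/4$. Let $a_i$ be a vertex of its intersection with the cube $[-1,1]^D$. At least $D/4$ entries of $a_i$ then have modulus one. Since the $a_i$ are orthogonal and lie in $\mathcal Z$,

$$\Big\|\sum_i\lambda_ia_i\Big\|_1\ge\frac{\kappa D}2\,\|\lambda\|_2\ge\frac{\kappa D}{2\sqrt m}\,\|\lambda\|_1\qquad(\lambda\in\mathbb R^m). \tag{5.6}$$

The vectors $y_i=y[a_i]$ are orthogonal to each other, to $z_o$, and to $\mathcal V_{jm}$. We take their normalizations as $z_{jm+1},\dots,z_{(j+1)m}$, and put $P'=P_{(j+1)m}$.

*Step 3: the added mass.* Because $Py_i=0$, the $y_i$ form a basis of the range of the projection $P'-P$. Thus

$$P'-P=\sum_{i=1}^my_if_i^T,\qquad\langle f_i,y_i\rangle=1.$$

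As $y_i$ is supported in $\Omega$ and $\|y_i\|_\infty\le1$, we have $\|f_i\|_\Omega\ge1$. With (5.6) this gives

$$\frac{[P'-P;\Omega,\Omega]}{|\Omega|}=\frac1D\sum_{t'\in\Omega}\Big\|\sum_if_i(t')a_i\Big\|_1\ge\frac\kappa2\sqrt m.$$

On each group, a column of $P$ has a constant value $\alpha$. The same column of $P'-P$ has a value $\beta$ on one half of the group and $-\beta$ on the other. The identity $\frac12(|\alpha+\beta|+|\alpha-\beta|)=\max\{|\alpha|,|\beta|\}$ therefore yields

$$\frac{[P';\Omega,\Omega]}{|\Omega|}\ge\frac\kappa2\sqrt m,\qquad\Phi_\infty(P',\Omega)\ge\Phi_\infty(P,\Omega). \tag{5.7}$$

The rows of $P'-P$ outside $\Omega$ vanish, so we also have $\Phi_1(P',\Omega)=\Phi_1(P,\Omega)$.

*Step 4: the new groups.* For both values of $\nu$,

$$\frac14\sum_{k=1}^4\Phi_\nu(P',\Omega_k)=\Phi_\nu(P',\Omega)+\frac1{|\Omega|}\sum_{k\ne l}[P';\Omega_k,\Omega_l].$$

The columns of $P'$ are constant on each half of each group. Hence, for all $l$,

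$$[P';\Omega_1,\Omega_l]=[P';\Omega_2,\Omega_l],\qquad[P';\Omega_3,\Omega_l]=[P';\Omega_4,\Omega_l].$$

The terms with $k\ne l$ thus make up at least half of $[P';\Omega,\Omega]$. By step 3, some $k$ satisfies

$$\Phi_\nu(P',\Omega_k)\ge\Phi_\nu(P,\Omega)+\frac\kappa4\sqrt m.$$

We keep the $k$th quarters as the new groups. Every vector of $\mathcal V_{(j+1)m}$ is constant on each of them, so the round is complete.

*Step 5: conclusion.* After $B$ rounds, $\|P_{Bm}\|_\nu\ge\kappa B\sqrt m/4$. Lemma 3.4 then gives $2\Gamma_\nu+1\ge\kappa B\sqrt m/4$. Since $\Gamma_\nu\ge1$ (take $s=0$), (5.5) follows.

If $n\le16N$, then $N\le16$ and the bound $\Gamma_\nu\ge1$ suffices. Otherwise put

$$\ell=\log_4(n/N)>2,\qquad B=\min\{N,\lceil\ell\rceil-2\},\qquad m=\lfloor N/B\rfloor.$$

Then $Bm\le N$ and $4Bm\cdot4^B<4N\cdot4^{\ell-1}=n$. Moreover,

$$B\sqrt m\ge\sqrt{NB/2},\qquad B\ge\min\{N,\ell/3\},\qquad\ell\ge\tfrac12\log_4n.$$

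Inserting these estimates in (5.5) gives the lower bound. □

## 6. Two illustrative examples.

We show that two natural choices of chain are far from optimal in the maximum norm. In both examples the spaces $\mathcal V_s$ are orthogonal to $z_o=e_n$. By Lemma 3.4 they arise from systems for which $\|E_s\|_\infty/\|E_o\|_\infty$ is arbitrarily close to $\|Q_s\|_\infty$.

### 6.1. QN-ILS.

Let $n=k^2+2$, and let $\mathcal V_1$ be spanned by $x=[k\ 1\ \dots\ 1\ 0]^T$. QN-ILS uses

$$Q_1=I-\frac{xx^T}{2k^2},$$

whose first row has absolute sum $(1+k)/2$. A single step can thus multiply the Jacobian error by about $\frac12\sqrt n$. For Algorithm 4.1 the factor is at most $2$.

### 6.2. Partial pivoting.

At step $s$, take a new vector $z\in\mathcal V_s\setminus\mathcal V_{s-1}$ and select the first index at which $Q_{s-1}z$ has maximal modulus. Let $P_s$ interpolate at the indices selected so far. This is the rule of empirical interpolation [4].

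Let $n=N+2$, and let the new vectors be

$$e_j-\sum_{l=j+1}^{N+1}e_l\qquad(j=1,\dots,N),$$

as in Wilkinson's example for Gaussian elimination. The selected indices are $1,\dots,N$. For $y=[1\ \dots\ 1]^T$, the coefficients of $P_sy$ in this basis are $1,2,\dots,2^{s-1}$. Entry $s+1$ of $Q_sy$ then equals $2^s$, so $\|Q_s\|_\infty\ge2^s$. For Algorithm 4.1 the factor is at most $s+1$.

## 7. Conclusions.

The monotone convergence of the QN-ILS Jacobian on linear systems cannot be extended to the maximum norm by any rank-one multisecant update. The best growth factor valid for all natural norms and all dimensions is exactly $s+1$. It is attained by an algorithm that reduces to QN-ILS in the Euclidean case and needs no additional matrix-vector products.

For deterministic updates in the maximum norm and the sum norm, the best factor over $N\le\sqrt n$ steps is of order $\min\{N,\sqrt{N\ln n}\}$.

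For the residual after a full step we have determined the order of the worst-case loss, but not its exact value. For deterministic updates and $s\ge3$ it lies between $\lceil s/2\rceil$ and $s+1$.

## REFERENCES

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, *On-line routing of virtual circuits with applications to load balancing and machine scheduling*, J. ACM, 44 (1997), pp. 486–504.

[2] Y. Azar, J. Naor, and R. Rom, *The competitiveness of on-line assignments*, J. Algorithms, 18 (1995), pp. 221–237.

[3] J. G. P. Barnes, *An algorithm for solving non-linear equations based on the secant method*, Comput. J., 8 (1965), pp. 66–72.

[4] M. Barrault, Y. Maday, N. C. Nguyen, and A. T. Patera, *An "empirical interpolation" method: Application to efficient reduced-basis discretization of partial differential equations*, C. R. Math. Acad. Sci. Paris, 339 (2004), pp. 667–672.

[5] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

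[6] J. Degroote, K.-J. Bathe, and J. Vierendeels, *Performance of a new partitioned procedure versus a monolithic procedure in fluid-structure interaction*, Comput. & Structures, 87 (2009), pp. 793–801.

[7] D. M. Gay and R. B. Schnabel, *Solving systems of nonlinear equations by Broyden's method with projected updates*, in Nonlinear Programming 3, Academic Press, New York, 1978, pp. 245–281.

[8] R. Haelterman, J. Degroote, D. Van Heule, and J. Vierendeels, *On the similarities between the quasi-Newton inverse least squares method and GMRes*, SIAM J. Numer. Anal., 47 (2010), pp. 4660–4679.

[9] M. I. Kadec and M. G. Snobar, *Certain functionals on the Minkowski compactum*, Mat. Zametki, 10 (1971), pp. 453–457.

[10] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Math. USSR-Izv., 11 (1977), pp. 317–333.

[11] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich, *Sampling projections in the uniform norm*, arXiv:2401.02220, 2024.

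[12] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978), pp. 207–212.

[13] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math., 20 (1967), pp. 493–519.

[14] Y. Maday and O. Mula, *A generalized empirical interpolation method: Application of reduced basis techniques to data assimilation*, arXiv:1512.00683, 2015.

[15] Y. Maday, O. Mula, and G. Turinici, *Convergence analysis of the generalized empirical interpolation method*, SIAM J. Numer. Anal., 54 (2016), pp. 1713–1731.

[16] P. M. Miličić, *Sur le g-angle dans un espace normé*, Mat. Vesnik, 45 (1993), pp. 43–48.

[17] A. M. Olevskii, *Fourier Series with Respect to General Orthogonal Systems*, Springer, Berlin, 1975.

[18] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series in Mathematics 60, AMS, Providence, RI, 1986.

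[19] F. A. Potra and H. Engler, *A characterization of the behavior of the Anderson acceleration on linear problems*, Linear Algebra Appl., 438 (2013), pp. 1002–1011.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[21] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.

[22] P. Wojtaszczyk, *Banach Spaces for Analysts*, Cambridge University Press, Cambridge, UK, 1991.
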